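\documentclass[a4paper,12pt]{article}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{theorem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theorembodyfont{\rmfamily}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\par\medskip\noindent\textit{Proof.}\ }{\par\medskip}
\numberwithin{equation}{section}

\newcommand{\qedd}{\hfill$\Box$}
\newcommand{\qedc}{\hfill$\diamondsuit$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Lip}{\mathop{\mathrm{Lip}}\nolimits}
\newcommand{\cond}{$({\rm C}_\kappa)$}

\title{Volume-preserving Lipschitz maps\\ from convex bodies onto Euclidean balls}
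\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a convex body in $\R^n$ in isotropic or John position is mapped onto the Euclidean ball of the same dimension and volume by a map which pushes volume forward to volume, and whose Lipschitz constant is bounded by a universal constant.
The position is used only to ensure that the ratio of the outer to the inner radius is at most exponential in $n$.
In general such a map cannot be injective.
For bodies of volume one, the ball can be replaced with the unit cube, or with the $n$-dimensional sphere of radius $\sqrt{n+1}$ carrying its uniform probability measure.
Thus the spheres in the Poincar\'e limit are themselves uniformly Lipschitz images of all these bodies.
\footnote[0]{{\bf keywords:} Convex body, Lipschitz order, Poincar\'e limit.}
\end{abstract}

\section{Introduction}
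For Borel probability measures $\mu$ and $\nu$ on metric spaces, we say that $\mu$ {\it $L$-dominates} $\nu$ if $\nu$ is the push-forward $T_\sharp\mu$ of $\mu$ by an $L$-Lipschitz map $T$.
The case of $L=1$ is Gromov's Lipschitz order (see~\cite{Gr,Sh}).
Domination transfers concentration, spectral and isoperimetric inequalities from $\mu$ to $\nu$.
For example, let $A^t$ denote the $t$-neighborhood of a Borel set $A$ and define the {\it isoperimetric profile} by
\[
I[\mu](a):=\inf\left\{ \varliminf_{t\downarrow0}\frac{\mu[A^t]-\mu[A]}{t} \biggm| \mu[A]=a \right\}.
\]
If $\mu$ $L$-dominates $\nu$, then taking preimages shows
\begin{equation}\label{profile}
I[\nu]\geq \frac1L I[\mu].
\end{equation}

Let $S_N\subset\R^N$ be the sphere of radius $N^{1/2}$, with its geodesic distance and its uniform probability measure $v_N$, and let $P_{k,N}:S_N\to\R^k$ be the coordinate projection.
The Poincar\'e limit says that $(P_{k,N})_\sharp v_N$ tends to the Gaussian measure $\gamma_k$ as $N\to\infty$.
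Borell~\cite{Bo} and Sudakov--Tsirel'son~\cite{ST} found $I[\gamma_k]$ in this way.
Takatsu~\cite{Ta} composed $P_{k,N}$ with nonlinear radial maps, and obtained lower bounds of Gaussian type for the profiles of the radial measures which arise in the limit.
These results concern measures dominated by spheres.

The aim of this note is to show that, once nonlinear maps are allowed, the sphere is in turn dominated by a suitable affine image of every convex body.
No dimension is lost, no limit is taken, and the constant does not depend on the dimension.
We write $B_r(x)$ for the open ball with center $x$ and radius $r$, and $|A|$ for the Lebesgue measure of $A$.
For $\kappa\geq2$, we consider the following condition on a probability measure $\mu$ on $\R^n$.
\begin{itemize}
\item[\cond]
$\mu$ has a density $f$ on a convex body $K$ such that $|K|=1$ and $B_r(o)\subset K\subset B_{\kappa^n r}(o)$ for some $o\in\R^n$, $r>0$.
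On $K$, the density $f$ is $\kappa^n$-Lipschitz and $\kappa^{-n}\leq f\leq\kappa^n$.
\end{itemize}

\begin{theorem}\label{main}
For any $\kappa\geq2$, there exists $L=L(\kappa)$ such that, for any $n\geq2$, any probability measure on $\R^n$ satisfying \cond\ $L$-dominates $v_{n+1}$.
It also $L$-dominates the uniform measures on $[0,1]^n$ and on the $n$-dimensional ball of volume one.
\end{theorem}

A convex body is in {\it isotropic position} if its covariance matrix is scalar, and in {\it John position} if its inscribed ellipsoid of maximal volume is a ball.
Either position is reached by a linear map of determinant one.

\begin{theorem}\label{body}
There exists a universal constant $L$ with the following properties for any $n\geq2$.\\
$(1)$ Let $K\subset\R^n$ be a convex body in isotropic or John position, and let $B\subset\R^n$ be a closed ball with $|B|=|K|$.
Then there exists an $L$-Lipschitz map $T$ from $K$ onto $B$ such that
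\[
|T^{-1}(A)|=|A| \quad\text{for any Borel set } A\subset B.
\]
$(2)$ The measure $v_{n+1}$ and the uniform measures on $[0,1]^n$ and on the $n$-dimensional ball of volume one $L$-dominate each other.
\end{theorem}

Thus, up to a universal factor, the ball is the least element in the Lipschitz order among isotropic convex bodies of given volume.
Already for the cube, an injective map as in Theorem~\ref{body}(1) would have Lipschitz constant at least $2\sqrt n/5$ (see Example~\ref{inj}).

Let us compare this with earlier work.
Volume-preserving bi-Lipschitz maps between balls and star-shaped domains or cubes were constructed in~\cite{FP,GHKR}, and maps with prescribed Jacobian in~\cite{Mo,DM}; their constants depend on the dimension.
Dimension-free Lipschitz bounds for transport maps go back to Caffarelli~\cite{Ca}, and were recently obtained for maps from $\gamma_n$ onto convex bodies, in terms of the diameter, by Gw\'o\'zd\'z~\cite{Gw}.
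There the convex body is the target, not the source.
With the body as the source, Klartag's central limit theorem~\cite{Kl} gives linear images which are approximately Gaussian, in a dimension much smaller than $n$.
If one only asks for a surjection, G\'asp\'ar~\cite{Ga} proved that any set of positive measure in $\R^n$ has a cube as a Lipschitz image.
Preserving the measure in full dimension is more rigid: by Dymond--Kalu\v za--Kopeck\'a~\cite{DKK}, the conclusion of Theorem~\ref{main} fails for some positive continuous densities, whatever $L$ is (see Example~\ref{cont}).

The proof has three steps.
We first construct a random expanding map with exponentially many sheets whose push-forward density is almost the desired one.
This density jumps along the image of the boundary.
We next cancel each jump by creating the opposite jump on interior sheets over the same place.
What remains is a small Lipschitz error, which the heat flow removes.
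Several of the tools are borrowed.
The martingale in the first step is in the spirit of Shmerkin--Suomala~\cite{SS}, the uniform random shift is the dither of quantization theory~\cite{Sc}, and the use of folds to avoid critical points is familiar from~\cite{PDR}.
Almost uniform projections of convex bodies to other flat tori were studied in~\cite{ORW}.
The second step uses one-dimensional rearrangements as in Knothe~\cite{Kn}, and the third uses the flow of Kim--Milman~\cite{KM}.

Section~2 contains the construction of the random map.
In Section~3, we correct this map and prove Theorems~\ref{main}, \ref{body}.
Section~4 returns to the Poincar\'e limit and discusses the assumptions.

\section{Random expanding maps}
In Sections~2 and~3, we assume $n\geq2$, and $C$ denotes positive constants depending only on $\kappa$, which may change from line to line.
Norms of derivatives are operator norms, taken uniformly over the domain.
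We denote by $Z$ a standard Gaussian vector and by $\varphi_\tau$ the density of $\sqrt\tau Z$ on $\R^n$.
Set $\T:=\R^n/\Z^n$.
The volume $V_n$ of the unit ball satisfies $(2/\sqrt n)^n\leq V_n\leq(5/\sqrt n)^n$, and
\begin{equation}\label{lattice}
\#\{k\in\Z^n\ |\ |x+k|\leq t\}\leq V_n\left(t+\frac{\sqrt n}2\right)^n \quad\text{for } x\in\R^n,\ t\geq0.
\end{equation}
We use the following form of the contraction theorem.

\begin{proposition}{\rm (Caffarelli~\cite{Ca}, see also~\cite{FGP})}\label{caf}
Let $e^{-V}$, $e^{-W}$ be smooth probability densities on $\R^d$ with finite second moments, and suppose $\nabla^2V\leq\alpha$, $\nabla^2W\geq\beta>0$.
Then the gradient $\mathcal B$ of a convex function which pushes $e^{-V}dx$ forward to $e^{-W}dx$ is $\sqrt{\alpha/\beta}$-Lipschitz.
It satisfies $e^{-V}=e^{-W\circ\mathcal B}\det D\mathcal B$ almost everywhere.
\end{proposition}

We first wrap the body around $\T$ by an averaging argument of Minkowski--Hlawka type.

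\begin{lemma}\label{rot}
Let $K$ be a convex body with $|K|=1$.
After a rotation of $K$, any translate of $\Z^n$ meets $2K$ in at most $C^n$ points.
\end{lemma}
\begin{proof}
The body $K':=2K-2K$ has volume at most $8^n$ by the Rogers--Shephard inequality~\cite{RS}.
Let $\varrho$ be its radial function, $\theta$ a uniform unit vector and $O$ a uniform rotation.
Since $|K'|=V_n\E\varrho(\theta)^n$, \eqref{lattice} yields
\[
\E\,\#(O\Z^n\cap K')=\E\,\#\{k\in\Z^n\ |\ |k|\leq\varrho(\theta)\}
\leq2^n\left\{|K'|+V_n\left(\frac{\sqrt n}2\right)^n\right\}\leq C^n.
\]
The differences of the points of $(x+O\Z^n)\cap2K$ lie in $O\Z^n\cap K'$, which proves the lemma.
\qedd
\end{proof}

Given $\mu$ satisfying \cond, we assume from now on that $o=0$ and that $K$ is rotated as in Lemma~\ref{rot}.
Note that $r\geq\kappa^{-n}/2$ because $|K|=1$.
When we integrate periodic functions, we identify a measure on $\R^n$ with its image on $\T$.
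Then $\mu$ has density at most $C^n$ on $\T$.
We embed $\T$ into the unit sphere of $\mathbb C^n=\R^{2n}$ by $\iota(x):=n^{-1/2}(e^{2\pi\sqrt{-1}x_i})_{i=1}^n$, so that
\begin{equation}\label{iota}
4d_\T(x,x')\leq\sqrt n\,|\iota(x)-\iota(x')|\leq2\pi d_\T(x,x').
\end{equation}
The next lemma provides a Lipschitz map under which most pairs of points become almost orthogonal.

\begin{lemma}\label{spread}
There exist $c_0\in(0,1/2]$ depending only on $\kappa$ and a $C^2$ map $u$ from $\T$ to the unit sphere of $\R^{2n+1}$ such that $\|Du\|\leq C/\sqrt n$, $\|D^2u\|\leq C$ and
\begin{equation}\label{cap}
\mu\left[|\langle u,\theta\rangle|>q\right]\leq3e^{-c_0nq^2}
\quad\text{for any unit vector $\theta$ and $q>0$.}
\end{equation}
\end{lemma}
\begin{proof}
Set $d:=2n$, and let $a'$ be a random vector with law $\iota_\sharp\mu$, independent of $Z\in\R^d$.
The density $e^{-V}$ of $\sqrt d\,a'+Z$ satisfies $\nabla^2V\leq1$, since $e^{-V(z)+|z|^2/2}$ is a Laplace transform.
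Let $\mathcal B$ be the $1$-Lipschitz map from $e^{-V}dz$ to $\gamma_d$ given by Proposition~\ref{caf}, and define
\[
S(a):=d^{-1/2}\,\E\mathcal B(\sqrt d\,a+Z),\quad a\in\R^d.
\]
Then $S$ is smooth, $\|DS\|\leq1$ and $\|D^2S\|\leq\sqrt d$.
Jensen's inequality gives
\begin{equation}\label{subg}
\E e^{\langle\xi,S(a')\rangle}\leq e^{|\xi|^2/(2d)}\quad\text{for }\xi\in\R^d.
\end{equation}

Let us show that $S(a')$ is rarely small.
For almost every $z$, we have
\[
\log\det D\mathcal B(z)\geq\log\E e^{-|z-\sqrt d\,a'|^2/2}\geq-\frac12\E|z-\sqrt d\,a'|^2.
\]
Since $\log\det$ is concave on positive definite matrices, it follows for $|a|\leq2$ that
\[
\log\det DS(a)\geq\E\log\det D\mathcal B(\sqrt d\,a+Z)\geq-5d.
\]
In particular, $DS$ is positive definite and $S$ is injective on $B_2(0)$.
For $s\in(0,1/2]$, take a maximal $2s$-separated subset of $\{a\in\iota(\T)\ |\ |S(a)|\leq s\}$.
The balls of radius $s$ around its points are disjoint and are mapped by $S$ into $B_{2s}(0)$, hence it has at most $(2e^5)^d$ points.
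By~\eqref{iota}, the ball of radius $2s$ around each point has $\iota_\sharp\mu$-measure at most $(Cs)^n$.
We can thus fix $s$, depending only on $\kappa$, such that $\mu[|S\circ\iota|\leq s]\leq e^{-n}$.

Set $\tilde u:=(S,\ s[1-|S|^2/s^2]_+^3)\circ\iota$ and $u:=\tilde u/|\tilde u|$, where $[t]_+:=\max\{t,0\}$.
The bounds on the derivatives follow from $|\tilde u|\geq s/4$.
For $q\leq1$, \eqref{subg} bounds the left-hand side of~\eqref{cap} by $e^{-n}+2e^{-ns^2q^2}$, so that $c_0:=s^2$ works.
\qedd
\end{proof}

We now introduce a large parameter $\Lambda$ and set
\begin{gather*}
M:=2\lceil e^{5\Lambda}\rceil,\quad R:=\Lambda\sqrt n,\quad J:=\lceil\Lambda^3n^2\rceil,\\
\varepsilon:=\Lambda^{-3}n^{-2},\quad\eta:=e^{-\Lambda n},\quad\delta:=e^{-\Lambda^2n}.
\end{gather*}
The constants $C$ do not depend on $\Lambda$.
{\it All the statements below are asserted for $\Lambda$ larger than a constant depending only on $\kappa$.}
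For instance, we often use $\Lambda^{Cn}\sqrt\eta\leq\varepsilon$ and $e^{C\Lambda n}\delta\leq\eta^2$.

Let $\vartheta_\tau:=\sum_{k\in\Z^n}\varphi_\tau(\cdot+k)$ be the wrapped Gaussian density.
Then $\vartheta_1$ is a product of $n$ copies of a smooth periodic function $\vartheta$ with values in $[1/2,2]$.
Define $\Theta:\R^n\to\R^n$ by applying $s\mapsto\int_0^s\vartheta$ to each coordinate.
It induces a diffeomorphism of $\T$, and $\Theta(Z)$ is exactly uniform on $\T$.
We treat the following two cases at the same time.
The first will lead from $K$ to the cube, and the second from the cube to the sphere.
\begin{enumerate}[(I)]
\item
$\mu$ satisfies \cond, the only {\it cell} is $K$, and $u$ is as in Lemma~\ref{spread}.
We set $Y:=Y_0:=\T$ and $\Psi(x,\xi):=Mx+\Theta(\xi)\in Y$.
\item
$\mu$ is the Lebesgue measure on $[0,1]^n$, the {\it cells} are its $(2M)^n$ closed grid cubes of side $1/(2M)$, and $u:=(\iota,0)$.
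We set $Y:=\R^n$, $Y_0:=B_R(0)$ and $\Psi(x,\xi):=A(x)+\xi\in Y$, where $A(x):=(\mathrm{dist}(Mx_i,\Z))_{i=1}^n$.
\end{enumerate}
In both cases $\Psi$ is $\Z^n$-periodic in $x$.
Let $\mu'$ be the Lebesgue measure restricted to the $\delta$-neighborhood of the union of the boundaries of the cells.
In (I), this neighborhood lies between $(1-\delta/r)K$ and $(1+\delta/r)K\subset2K$.
Hence, in both cases, $\mu'$ has mass at most $e^{C\Lambda n}\delta\leq\eta^2$ and density at most $C^n$ on $\T$.

Let $p_\tau(x,\xi;y)$ be the density of $\Psi(x,\xi+\sqrt\tau Z)$ at $y\in Y$, and set
\[
\nu(y):=\int p_1(x,0;y)\,d\mu(x).
\]
In (I), we have $p_1(x,0;y)=\nu(y)=1$.
In (II), we have $p_1\leq1$, and $\nu$ is the density of the convolution of $\gamma_n$ with the uniform probability measure on $[0,1/2]^n$.

\begin{proposition}\label{mix}
In each of {\rm (I)} and {\rm (II)}, there exists a $C^2$ map $G:\T\to\R^n$ with
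\begin{equation}\label{G}
|G|\leq\frac R4,\quad\|DG\|\leq\frac M4,\quad\|D^2G\|\leq e^{10\Lambda}\sqrt n
\end{equation}
such that, for $\tau=4^{-J}$ and any $y\in Y_0$,
\[
\left|\int p_\tau(x,G(x);y)\,d\mu(x)-\nu(y)\right|\leq\varepsilon(\nu(y)+\eta),\quad
\int p_\tau(x,G(x);y)\,d\mu'(x)\leq6e^n\eta.
\]
\end{proposition}
\begin{proof}
Set $r_0:=e^{-4\Lambda}$, $\lambda_j:=\Lambda+j$ and $t_j:=1-4^{-j}$.
We begin with three deterministic facts.

\begin{claim}\label{det}
$(1)$ For $\tau\in[4^{-j-1},4^{-j}]$, the gradients of $\log(p_\tau+\eta)$ in $\xi$ and in $y$ have norm at most $C2^j\sqrt{n\lambda_j}$.\\
$(2)$ If $G\in C^1(\T;\R^n)$ satisfies $\|DG\|\leq M/4$ and $B\subset\T$ is a ball of radius $r_0\sqrt n$, then $\int_Bp_\tau(x,G(x);y)\,dx\leq(Cr_0)^n$ for any $\tau>0$ and $y\in Y$.\\
$(3)$ For any $y\in Y$, the probability measure $(p_1(\cdot,0;y)+\eta)(\nu(y)+\eta)^{-1}\mu$ satisfies~\eqref{cap}.
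\end{claim}
\begin{proof}
(1) Let $v=v_0*\varphi_s$ with $0<v_0\leq b$.
The vector $a:=\sqrt s\,\nabla\log v(z)$ is the mean of the probability measure $v(z)^{-1}v_0(z+\sqrt s\,\cdot)\gamma_n$.
Jensen's inequality gives $e^{|a|^2}\leq be^{|a|^2/2}/v(z)$, that is,
\[
s|\nabla\log v|^2\leq2\log(b/v).
\]
We apply this with $s=\tau/2$ and $b=(C2^j)^n$ to $v=\varphi_\tau+\eta'$ and $v=\vartheta_\tau+\eta'$, where $\eta'\in[2^{-n}\eta,1]$ is a constant.
We obtain $|\nabla v|\leq C2^j\sqrt{n\lambda_j}\,v$.
This proves the assertion in (II), where $p_\tau=\varphi_\tau(y-A(x)-\xi)$.
In (I), we have $p_\tau=\vartheta_\tau(z-\xi)/\vartheta_1(z)$ with $z=\Theta^{-1}(y-Mx)$.
It suffices to take $\eta'=\eta\vartheta_1(z)$ at the point under consideration and to use $|\nabla\log\vartheta_1|\leq C\sqrt n$.

(2) Replace $B$ with a Euclidean ball of the same radius which covers it, fix $\xi\in\R^n$, and consider the map $x\mapsto\Psi(x,G(x)+\xi)$.
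In (I), its lift to $\R^n$ differs from $x\mapsto Mx$ by an $M/2$-Lipschitz map.
The lift is thus injective and maps $B$ into a ball of radius $2Mr_0\sqrt n$.
In (II), the map is injective on each grid cube of side $1/(2M)$ for the same reason.
In both cases, \eqref{lattice} and $Mr_0\geq1$ show that a point has at most $(CMr_0)^n$ preimages in $B$, while the Jacobian is at least $(M/2)^n$ in absolute value.
Hence the push-forward of the Lebesgue measure on $B$ has density at most $(Cr_0)^n$.
We conclude by averaging over $\xi=\sqrt\tau Z$ and by the continuity in $y$.

(3) In (I), the measure is $\mu$ itself.
In (II), since $M$ is even, it is invariant under each translation $x_i\mapsto x_i+1/2$, which changes the sign of the $i$-th complex coordinate of $\iota$.
Hoeffding's inequality gives the bound $2e^{-nq^2/2}$.
\qedc
\end{proof}

We next define the random map.
For $0\leq j<J$, set $\ell_j:=r_0/\lambda_j$.
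On the product of the closed unit balls of $\R^{2n}$ and $\R^{2n+1}$, let $\mathcal G_j$ be the smooth centered Gaussian field with $n$ independent components, each with covariance
\[
\E[\mathcal G^i_j(a,v)\mathcal G^i_j(a',v')]=\langle v,v'\rangle^{14}\exp\left(-\frac{|a-a'|^2}{2\ell_j^2}\right).
\]
For $k\leq3$, the $k$-th derivative of $\mathcal G_j$ along unit vectors, paired with a unit vector of $\R^n$, has standard deviation at most $C\ell_j^{-k}$.
These variables are indexed by a product of at most six unit balls of dimension at most $Cn$.
Dudley's entropy bound (see~\cite{LT}) therefore gives
\begin{equation}\label{dudley}
\E\|D^k\mathcal G_j\|\leq C\ell_j^{-k}\sqrt{n\log(1/\ell_j)}\leq C\ell_j^{-k}\sqrt{n\lambda_j},\quad k=0,1,2.
\end{equation}
Let $(G_t)_{0\leq t\leq t_J}$ be the continuous process in $C^2(\T;\R^n)$ with $G_0=0$ and independent increments, which evolves on $[t_j,t_{j+1}]$ as the Wiener process associated with the Gaussian element $\mathcal G_j\circ(\iota,u)$.
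On this interval, we have $d\langle G^i(x),G^{i'}(x')\rangle_t=k_j(x,x')dt$ if $i=i'$ and zero otherwise, where
\[
k_j(x,x'):=\langle u(x),u(x')\rangle^{14}\exp\left(-\frac{|\iota(x)-\iota(x')|^2}{2\ell_j^2}\right).
\]
In particular, $t\mapsto G_t(x)$ is a standard Brownian motion for each $x$.
We sum~\eqref{dudley} with the weights $2^{-j}$ and use the bounds on the derivatives of $\iota$ and $u$ to find
\[
\E\sup|G_{t_J}|\leq C\sqrt{n\Lambda},\quad
\E\|DG_{t_J}\|\leq C\Lambda^2e^{4\Lambda},\quad
\E\|D^2G_{t_J}\|\leq C\Lambda^3e^{8\Lambda}\sqrt n.
\]
By the inequalities of Markov and Doob, the event
\begin{equation}\label{event}
\text{$G_{t_J}$ satisfies \eqref{G}, and $\|DG_t\|<M/4$ for all $t\leq t_J$}
\end{equation}
has probability at least $3/4$.

For a finite measure $\omega$ on $\T$, set
\[
h_t(x,y):=\frac{p_{1-t}(x,G_t(x);y)+\eta}{\nu(y)+\eta},\quad
F_t(\omega,y):=\int h_t(x,y)\,d\omega(x).
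\]
Since $p_\tau$ solves the heat equation in $(\tau,\xi)$, $F_t=F_t(\omega,y)$ is a positive continuous martingale.
It\^o's formula and Claim~\ref{det}(1) give, on $[t_j,t_{j+1}]$,
\begin{equation}\label{qv}
\frac{d\langle\log F\rangle_t}{dt}\leq\frac{C4^jn\lambda_j}{F_t}\sup_{x\in\T}\int|k_j(x,x')|h_t(x',y)\,d\omega(x').
\end{equation}

We follow these martingales for a finite family of measures.
Let $q_0$ be the largest power of $1/2$ not exceeding $n^{-1/2}$, and call $q=1,1/2,\ldots,q_0$ the {\it levels}.
For each level $q$, take a $q/2$-net of the unit sphere of $\R^{2n+1}$ with at most $(6/q)^{2n+1}$ points.
Let $\mathcal F_q$ consist of the measures
\[
\max\left\{\mathbf 1_{\{|\langle u,\theta\rangle|>q/2\}},\ e^{-c_0nq^2/4}\right\}\mu,
\]
where $\theta$ runs over the net.
By Claim~\ref{det}(3), they satisfy $e^{-c_0nq^2/4}\leq F_0\leq4e^{-c_0nq^2/4}$.
We add $\mu$ to $\mathcal F_{q_0}$, for which $F_0=1$.
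We also add $\mu'+\eta\mu$ to $\mathcal F_1$, for which $\eta\leq F_0\leq3\eta$.

Set $d_j(q):=nq^6\lambda_j^{-5}$.
For $t\in[t_j,t_{j+1}]$, the function $\log(F_t/F_{t_j})$ is $C2^j\sqrt{n\lambda_j}$-Lipschitz in $y$ by Claim~\ref{det}(1).
Choose a net $Y_{j,q}$ of $Y_0$ whose mesh is $d_j(q)$ divided by this constant.
We can do this so that
\begin{equation}\label{entropy}
\#(\mathcal F_q\times Y_{j,q})\leq\exp\left\{Cn\left(\lambda_j+\log\frac1q\right)\right\}.
\end{equation}
Let $\sigma$ be the first time $t$ at which either $\|DG_t\|=M/4$ or
\begin{equation}\label{exit}
t\in[t_j,t_{j+1}]\quad\text{and}\quad\left|\log\frac{F_t(\omega,y)}{F_{t_j}(\omega,y)}\right|=d_j(q)
\end{equation}
for some $j<J$, some level $q$ and some $(\omega,y)\in\mathcal F_q\times Y_{j,q}$.
We put $\sigma:=t_J$ if there is no such time.
For any $t\leq\sigma$, $\omega\in\mathcal F_q$ and $y\in Y_0$, we then have
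\begin{equation}\label{inv}
\left|\log\frac{F_t(\omega,y)}{F_0(\omega,y)}\right|\leq2\sum_{j\geq0}d_j(q)\leq\frac{nq^6}{2\Lambda^3}\leq\frac{c_0nq^2}8.
\end{equation}

\begin{claim}\label{var}
For $\omega\in\mathcal F_q$ and $y\in Y_0$, the quadratic variation of $\log F_t(\omega,y)$ on $[t_j,t_{j+1}]\cap[0,\sigma]$ is at most $nq^{14}\lambda_j^{-12}$.
\end{claim}
\begin{proof}
Fix $t\leq\sigma$ and write $h:=h_t(\cdot,y)$, $F:=F_t(\omega,y)$.
We first observe that
\begin{equation}\label{tail}
(h\mu)\left[|\langle u,\theta\rangle|>v\right]\leq4e^{-c_0nv^2/32}
\end{equation}
for any unit vector $\theta$ and $v>0$.
Indeed, if $q_0\leq v\leq1$, we take the level $q'\in(v/2,v]$ and a point $\theta'$ of its net with $|\theta-\theta'|\leq q'/2$.
The set in~\eqref{tail} is contained in $\{|\langle u,\theta'\rangle|>q'/2\}$, whose measure is at most $4e^{-c_0nq'^2/8}$ by~\eqref{inv}.
If $v<q_0$, then \eqref{tail} follows from $F_t(\mu,y)\leq2$, and if $v>1$, then the set is empty.

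We deduce
\begin{equation}\label{moment}
\int\langle u,\theta\rangle^{14}h\,d\omega\leq Cq^{14}F.
\end{equation}
This is trivial for $q=1$.
For $q<1$, we have $\omega\leq\mu$, and $F\geq e^{-c_0nq^2/2}$ by~\eqref{inv}.
Hence the integral is at most
\[
(8q)^{14}F+56\int_{8q}^\infty v^{13}e^{-c_0nv^2/32}dv\leq(8q)^{14}F+Cn^{-7}e^{-c_0nq^2},
\]
and \eqref{moment} follows from $n^{-1}\leq4q^2$.

We split the integral in~\eqref{qv} according to whether $d_\T(x,x')\geq r_0\sqrt n$ or not.
By~\eqref{iota} and~\eqref{moment}, the first part is at most $Ce^{-\lambda_j^2}q^{14}F$.
Since $\omega$ has density at most $C^n$, Claim~\ref{det}(2) bounds the second part by $(Cr_0)^n/\eta=C^n\eta^3$.
This is at most $\eta F$ because $F\geq e^{-n}\eta$.
The quadratic variation is therefore at most
\[
Cn\lambda_j\left(e^{-\lambda_j^2}q^{14}+\eta\right)\leq nq^{14}\lambda_j^{-12},
\]
where we use $q^{14}\geq(4n)^{-7}$ and $\Lambda\leq\lambda_j\leq2\Lambda^3n^2$.
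\qedc
\end{proof}

The process $\log F_t$ is a local martingale minus half of its quadratic variation, and the bound in Claim~\ref{var} is at most $d_j(q)$.
Thus \eqref{exit} requires the martingale part to move by $d_j(q)/2$.
For fixed $j,q,\omega,y$, the exponential martingale inequality bounds the probability that this happens by time $\sigma$ by
\[
2\exp\left(-\frac{d_j(q)^2}{8nq^{14}\lambda_j^{-12}}\right)=2\exp\left(-\frac{n\lambda_j^2}{8q^2}\right).
\]
By~\eqref{entropy}, the sum of these probabilities is at most $1/4$.
Hence, with probability at least $1/2$, \eqref{event} holds and $\sigma=t_J$.
Let $G$ be such a realization of $G_{t_J}$.
Then \eqref{inv} gives $|\log F_{t_J}(\mu,y)|\leq\varepsilon/2$ and $F_{t_J}(\mu',y)\leq3e^n\eta$ on $Y_0$, which imply the two desired estimates.
\qedd
\end{proof}

\section{Exact transport onto the sphere}
We first pass from $Y$ to a closed manifold $X$ by a local diffeomorphism $\Pi:\R^n\to X$.
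We write $d$ and $\vol$ for the Riemannian distance and volume of $X$, and $g$ for the density, with respect to $\vol$, of the image of $\nu(y)dy$ on $X$.

In (I), we take $X:=\T$ and the quotient map $\Pi$, so that $g=1$.

In (II), we take the projective space $X:=S_{n+1}/\{\pm1\}$.
The density $\nu$ is a product of $n$ copies of a density $e^{-V}$ on $\R$ which is symmetric about $1/4$.
Since $1-V''$ is the variance of a probability measure on $[0,1/2]$, we have $15/16\leq V''\leq1$.
By Proposition~\ref{caf}, the increasing map $\Xi$ from $e^{-V}ds$ to $\gamma_1$ satisfies $1/2\leq\Xi'\leq1$.
Moreover, $\Xi(1/4)=0$, and $|\Xi''(s)|\leq C(1+|s|)$ because $\log\Xi'-\Xi^2/2+V$ is constant.
We let $\Xi$ act on each coordinate of $\R^n$.
We then apply the inverse stereographic projection, which sends a point of norm $\sqrt n\,t$ to the point of $S_{n+1}$ in the same direction with polar angle $\theta=2\arctan t$.
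Finally we project to $X$.
Let $\Pi$ be the composition of these three maps.

The second map is conformal with factor $2\sqrt{1+1/n}/(1+t^2)$.
Hence $\Pi$ is $3$-Lipschitz and at most two-to-one, and the singular values of $D\Pi$ on $B_R(0)$ are at least $(C\Lambda^2)^{-1}$.
The image of $\gamma_n$ on $S_{n+1}$ has density $b^n\psi(t)^n$, where
\[
\psi(t):=(1+t^2)e^{-t^2/2},\quad b:=\{8\pi(1+1/n)\}^{-1/2}\in[1/7,1/5].
\]
Representing $X$ by the northern hemisphere $\{t\leq1\}$, we thus have
\begin{equation}\label{g}
g=b^n\{\psi(t)^n+\psi(1/t)^n\}.
\end{equation}

With $G$ as in Proposition~\ref{mix}, define the $6M$-Lipschitz map $T:\R^n\to X$ by
\[
T(x):=\Pi(Mx+\Theta(G(x)))\ \text{ in (I)},\qquad T(x):=\Pi(A(x)+G(x))\ \text{ in (II)}.
\]

\begin{lemma}\label{target}
$(1)$ The function $g$ is $C$-Lipschitz and $7^{-n}\leq g\leq1$.
There exists a $C$-bi-Lipschitz homeomorphism $\Sigma$ of $X$ which pushes $g\,\vol$ forward to the normalized volume.\\
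$(2)$ Set $\zeta:=\eta V_n\delta^{n+1}$.
For any $1$-Lipschitz function $\phi:X\to[0,1]$, we have
\begin{align*}
\left|\int\phi\,dT_\sharp\mu-\int\phi g\,d\vol\right|&\leq2\varepsilon\int\phi g\,d\vol+\zeta,\\
\int\phi\,dT_\sharp\mu'&\leq\sqrt\eta\int\phi\,d\vol+\zeta.
\end{align*}
\end{lemma}
\begin{proof}
(1) Only (II) needs a proof.
The function $\psi(\tan(\theta/2))$ is Lipschitz on $[0,\pi]$, at most $2$, and at least $1$ on $[0,\pi/2]$.
This gives the bounds on $g$.

For $t\leq1$ and $v:=-2\log t$, we have $\log\{\psi(t)/\psi(1/t)\}=\sinh v-v\geq0$, so that the first term in~\eqref{g} is the larger one.
Therefore, under $g\,\vol$, the density of $t\in[0,1]$ is within a universal factor of a multiple of $(te^{(1-t^2)/2})^{n-1}$.
Define $\theta_1\in[0,\pi/2]$ by $\sin\theta_1=te^{(1-t^2)/2}$.
Both sides have positive derivative except for a nondegenerate maximum at the right endpoint.
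Hence $\theta\mapsto\theta_1$ is a bi-Lipschitz homeomorphism of $[0,\pi/2]$, independent of $n$.
The density $m_1$ of $\theta_1$ then satisfies $m_0/C\leq m_1\leq Cm_0$, where $m_0$ is the probability density proportional to $\sin^{n-1}$ on $[0,\pi/2]$.

Let $N_i$ be the distribution function of $m_i$, and define $\theta_2$ by $N_0(\theta_2)=N_1(\theta_1)$.
Then $N_0(\theta_2)/N_0(\theta_1)\in[1/C,C]$.
The function $m_0\circ N_0^{-1}$ is nonnegative, increasing and concave, since $m_0$ is increasing and log-concave.
It follows that $m_0(\theta_2)/m_0(\theta_1)\in[1/C,C]$, and hence $d\theta_2/d\theta_1=m_1(\theta_1)/m_0(\theta_2)\in[1/C,C]$.
In particular, $\sin\theta_2/\sin\theta\in[1/C,C]$.
Replacing the polar angle $\theta$ with $\theta_2$ gives a bi-Lipschitz map of the hemisphere which fixes the equator, and it induces $\Sigma$.

(2) The distance between $\Psi(x,G(x))$ and $\Psi(x,G(x)+2^{-J}Z)$ has expectation at most $2^{1-J}\sqrt n\leq\zeta/4$.
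In (I), the assertion thus follows at once from Proposition~\ref{mix}.

In (II), $A+G$ takes values in $B_{R/2}(0)$.
Take a $1$-Lipschitz function $\chi:\R^n\to[0,1]$ which equals $1$ on $B_{R/2}(0)$ and vanishes outside $B_R(0)$.
We integrate the estimates of Proposition~\ref{mix} against the $4$-Lipschitz function $\chi\cdot(\phi\circ\Pi)$.
The image by $\Pi$ of the Lebesgue measure on $B_R(0)$ has density at most $\Lambda^{Cn}$.
The image of $\nu(y)dy$ restricted to $\{|y|\geq R/2\}$ has density at most $2b^n\sup_{t\geq\Lambda/5}\psi(t)^n\leq\eta$.
Hence the terms containing $\eta$ and the error caused by $\chi$ contribute at most $\Lambda^{Cn}\eta\int\phi\,d\vol$.
We conclude by $\Lambda^{Cn}\eta\leq\min\{\varepsilon g,\sqrt\eta\}$.
\qedd
\end{proof}

The density of $T_\sharp\mu$ jumps along the images of the boundaries of the cells.
Let us remove these jumps.

\begin{proposition}\label{jump}
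In each of {\rm (I)} and {\rm (II)}, there exists an $18M$-Lipschitz map $T':\R^n\to X$ such that $T'_\sharp\mu=\rho'\vol$, where $|\rho'-g|\leq C\varepsilon g$ and $\Lip\rho'\leq\delta^{-3}$.
\end{proposition}
\begin{proof}
On each cell $Q$, we have $T=\Pi\circ T_Q$.
Here $T_Q(x):=Mx+\Theta(G(x))$ in (I), and $T_Q$ is the sum of $G$ and the affine extension of $A|_Q$ in (II).
By~\eqref{G}, $T_Q$ is a $C^2$ diffeomorphism of $\R^n$, and the singular values of $DT_Q$ lie in $[M/2,2M]$.
We extend $f$ to $\R^n$ keeping its bounds and its Lipschitz constant; in (II), we put $f=1$.

Fix $z\in X$ and set $U:=B_{20\delta}(z)$.
A {\it sheet over $z$} is a pair $S=(Q,\beta)$ of a cell $Q$ and a continuous inverse branch $\beta:U\to\R^n$ of $\Pi$ such that the image of
\[
\Gamma_S:=T_Q^{-1}\circ\beta
\]
meets $Q$.
The sheet is {\it good} if $\Gamma_S(U)$ lies in the interior of $Q$, and {\it bad} otherwise.
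Any $x\in Q$ with $T(x)\in U$ lies in $\Gamma_S(U)$ for exactly one sheet $S$ with cell $Q$.
In (II), this is because $T_Q(x)\in B_{R/2}(0)$, so that the corresponding lift of $U$ to $S_{n+1}$ avoids the south pole and $\beta(U)\subset B_R(0)$.
Consequently the density $\rho$ of $T_\sharp\mu$ is given almost everywhere on $U$ by the finite sum
\begin{equation}\label{sum}
\rho=\sum_S\rho_S\mathbf 1_{E_S},\quad\text{where}\quad
\rho_S:=(f\circ\Gamma_S)|\det D\Gamma_S|,\quad E_S:=\Gamma_S^{-1}(Q).
\end{equation}
The singular values of $D\Gamma_S$ lie in $[1/(6M),C\Lambda^2/M]$, and $\|D^2\Gamma_S\|\leq e^{C\Lambda n}$ in normal coordinates at $z$.
Hence we have on $U$
\begin{equation}\label{sheet}
\Lambda^{-Cn}\leq M^n\rho_S\leq\Lambda^{Cn},\quad\Lip(\log\rho_S)\leq e^{C\Lambda n}.
\end{equation}
We denote by $\rho_z$ the sum of $\rho_S$ over the good sheets over $z$.

\begin{claim}\label{count}
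There are at most $C^n\sqrt\eta M^n$ bad sheets and at least $\Lambda^{-Cn}M^n$ good sheets over $z$.
Moreover, $|\rho_z-g|\leq C\varepsilon g$ on $U$.
\end{claim}
\begin{proof}
For a bad sheet $S=(Q,\beta)$, the connected set $\Gamma_S(U)$ contains a point $x_S\in\partial Q$.
The ball $B_{\delta/M}(x_S)$ has $\mu'$-measure $V_n(\delta/M)^n$ and is mapped by $T$ into $B_{26\delta}(z)$.
The images of distinct branches are at distance at least $1/2$, so that the balls associated with one cell are disjoint.
A point is within $\delta/M$ of at most $2^n$ cells, and hence lies in at most $2^n$ of the balls.
Lemma~\ref{target}(2) for $\phi=[27\delta-d(\cdot,z)]_+$ gives
\[
T_\sharp\mu'[B_{26\delta}(z)]\leq C^n\sqrt\eta\,V_n\delta^n,
\]
which proves the first bound.

By~\eqref{sum} and~\eqref{sheet}, it follows that $0\leq\rho-\rho_z\leq\Lambda^{Cn}\sqrt\eta\leq\varepsilon g$ almost everywhere on $U$.
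The oscillations of $\log\rho_z$ and $\log g$ on $U$ are at most $e^{C\Lambda n}\delta\leq\varepsilon$.
We apply Lemma~\ref{target}(2) to $\phi=[\delta-d(\cdot,z)]_+$, for which $\zeta\leq\varepsilon\int\phi g\,d\vol$.
This shows that good sheets exist and that $|\rho_z-g|\leq C\varepsilon g$.
The lower bound on their number now follows from~\eqref{sheet} and $g\geq7^{-n}$.
\qedc
\end{proof}

Take a maximal $\delta$-separated set $\mathcal N\subset X$.
A ball of radius $10\delta$ contains at most $C^n$ of its points.
Normalizing the functions $[2\delta-d(\cdot,z)]_+$, we obtain a partition of unity $\{\chi_z\}_{z\in\mathcal N}$ with $\Lip\chi_z\leq C^n/\delta$.
Set $W_z:=B_{5\delta}(z)$.
The next claim shows that one good sheet can absorb a fraction $1/m$ of the jump of a bad sheet.

\begin{claim}\label{cancel}
There exists a positive integer $m\leq\Lambda^{Cn}$ with the following property.
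Let $S$ be a bad sheet and $S'$ a good sheet over $z\in\mathcal N$.
Then there exist a $3$-Lipschitz homeomorphism $\Phi$ of $W_z$, equal to the identity outside a compact subset, and a function $e$ with compact support in $W_z$ such that, on $W_z$,
\begin{gather*}
\Phi_\sharp(\rho_{S'}\vol)=\left(\rho_{S'}-\frac1m\chi_z\rho_S\mathbf 1_{E_S}+e\right)\vol,\\
0\leq e\leq\frac Cm\sup\rho_S,\quad\Lip e\leq\delta^{-2}.
\end{gather*}
\end{claim}
\begin{proof}
We first show that $E_S$ is a Lipschitz subgraph.
The cell $Q$ of $S$ satisfies $B_{r_1}(o_1)\subset Q\subset B_{r_2}(o_1)$ for some $o_1$, with $r_1\geq e^{-C\Lambda n}$ and $r_2/r_1\leq C^n$.
Let $x_S\in\partial Q$ be as above and let $v_0$ be the unit vector pointing from $x_S$ to $o_1$.
If $x\in Q\cap\Gamma_S(U)$ and $|v-v_0|\leq r_1/(2r_2)$, then $x+|o_1-x_S|v\in B_{r_1}(o_1)$.
By convexity,
\begin{equation}\label{cone}
x+tv\in Q\quad\text{for }0\leq t\leq r_1.
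\end{equation}
Choose normal coordinates $w=(w',w_n)$ at $z$ such that $D\Gamma_S(0)$ sends the negative $w_n$-direction to the direction $v_0$.
The matrix $D\Gamma_S(0)$ has condition number at most $C\Lambda^2$, and $D\Gamma_S$ varies by at most $e^{C\Lambda n}\delta$ on $U$.
Thus \eqref{cone} shows, for $w,\tilde w\in U$, that
\[
w\in E_S,\quad\tilde w_n\leq w_n-\Lambda^{Cn}|w'-\tilde w'|\quad\Longrightarrow\quad\tilde w\in E_S.
\]
Hence, in the cylinder $\mathcal C:=\{|w'|\leq3\delta,\ |w_n|\leq3\delta\}\subset W_z$, the set $E_S$ coincides almost everywhere with $\{w_n\leq\alpha(w')\}$ for a $\Lambda^{Cn}$-Lipschitz function $\alpha$ with values in $[-3\delta,3\delta]$.

Let $\rho_0$ and $a$ be the Lebesgue densities of $\rho_{S'}\vol$ and $m^{-1}\chi_z\rho_S\vol$ in these coordinates.
Define
\begin{gather*}
e_0(w):=\frac{[\delta-|w_n|]_+}{\delta^2}\int_{-3\delta}^{\alpha(w')}a(w',s)\,ds,\quad
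\rho_1:=\rho_0-a\mathbf 1_{\{w_n\leq\alpha(w')\}}+e_0,\\
H_i(w):=\left(w',\ -3\delta+\frac1{\rho_0(0)}\int_{-3\delta}^{w_n}\rho_i(w',s)\,ds\right),\quad i=0,1.
\end{gather*}
The functions $\rho_0$ and $\rho_1$ have the same integral on each vertical segment, and $a$ vanishes outside $B_{2\delta}(0)$.
Therefore $H_0=H_1$ near $\partial\mathcal C$.
By~\eqref{sheet}, we have $\Lip(H_0-\mathrm{id})\leq e^{C\Lambda n}\delta\leq1/20$.
The primitive of $a\mathbf 1_{\{w_n\leq\alpha(w')\}}$ is $\int_{-3\delta}^{\min\{w_n,\alpha(w')\}}a(w',s)\,ds$, which yields
\[
\Lip(H_1-H_0)\leq\frac{C}{\rho_0(0)}\left\{(1+\Lip\alpha)\sup a+\delta\Lip a\right\}\leq\frac{\Lambda^{Cn}}m.
\]
We fix $m$ as the least integer for which the right-hand side is at most $1/20$.
Then $H_0$ and $H_1$ are increasing on vertical segments and have the same image.
The map $\Phi:=H_1^{-1}\circ H_0$ is $2$-Lipschitz on $\mathcal C$, and pushes $\rho_0dw$ forward to $\rho_1dw$ segment by segment.
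We extend it by the identity and define $e$ by $e\,\vol=e_0\,dw$.
The stated bounds follow, since the metric and the volume density in normal coordinates are arbitrarily close to the Euclidean ones on $U$ for large $\Lambda$.
\qedc
\end{proof}

For each $z\in\mathcal N$ and each bad sheet $S$ over $z$, we select $m$ good sheets $S'$ over $z$, in such a way that all the selected open sets $\Gamma_{S'}(W_z)\subset\R^n$ are pairwise disjoint.
This can be done one set at a time.
Indeed, suppose that a set $\Gamma_{S''}(W_{z'})$ selected earlier meets a candidate $\Gamma_{S'}(W_z)$.
Applying $T$, we find $d(z,z')<10\delta$, and hence $W_{z'}\subset B_{20\delta}(z)$.
The sheets $S'$ and $S''$ have the same cell, and their branches agree at a point, hence on $W_{z'}$.
Thus each earlier set excludes at most one candidate.
By Claim~\ref{count}, at most $C^nm\sqrt\eta M^n$ candidates are excluded, which is less than the number of good sheets.

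Define $T':=\Phi\circ T$ on each selected set, with the corresponding $\Phi$ of Claim~\ref{cancel}, and $T':=T$ elsewhere.
The map is changed only on compact subsets of finitely many disjoint open sets, so that $T'$ is $18M$-Lipschitz.
Since $T$ pushes the restriction of $\mu$ to $\Gamma_{S'}(W_z)$ forward to $\rho_{S'}\vol$ on $W_z$, \eqref{sum} gives
\[
\rho'=\rho-\sum_{z\in\mathcal N}\ \sum_{S\text{ bad over }z}\chi_z\rho_S\mathbf 1_{E_S}+\sum e
=\sum_{z\in\mathcal N}\chi_z\rho_z+\sum e,
\]
where $\sum e$ runs over the selected sets.
Near any point, this last sum has at most $C^nm\sqrt\eta M^n$ nonzero terms, so that $0\leq\sum e\leq\Lambda^{Cn}\sqrt\eta\leq\varepsilon g$.
Together with Claim~\ref{count}, this yields $|\rho'-g|\leq C\varepsilon g$.
Finally, \eqref{sheet} and Claim~\ref{cancel} give $\Lip\rho'\leq e^{C\Lambda n}\delta^{-2}\leq\delta^{-3}$.
\qedd
\end{proof}

The Lipschitz constant of $\rho'$ is very large, but it enters the last correction only through its logarithm.

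\begin{lemma}\label{heat}
Let $\mathfrak m$ be the normalized volume of $X$, and let $h$ be a function on $X$ with $\int h\,d\mathfrak m=0$, $|h|\leq a$ and $\Lip h\leq B$, where $0<a\leq1/2$ and $B\geq1$.
Then $(1+h)\mathfrak m$ $L$-dominates $\mathfrak m$ with $L=\exp\{Ca\log(nB/a)\}$.
\end{lemma}
\begin{proof}
Set $h_t:=e^{t\Delta}h$, and let $\|\cdot\|$ denote uniform norms.
Since $X$ has nonnegative Ricci curvature, we have $\|\nabla e^{t\Delta}\phi\|\leq t^{-1/2}\|\phi\|$ for any bounded $\phi$ (see~\cite{BGL}).
The diameter of $X$ is at most $2\sqrt n$, so that the uniform norm of a function of mean zero is at least halved in time $16n$.
Any unit speed geodesic of $X$ is an integral curve of a Killing field $\mathcal K$ with $|\mathcal K|\leq1$.
Since $\mathcal K$ commutes with $\Delta$, we have
\[
\mathcal K^2h_t=\mathcal Ke^{t\Delta}\mathcal Kh=\mathcal Ke^{t\Delta/4}\mathcal Ke^{t\Delta/4}h_{t/2}.
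\]
It follows that
\[
\|\nabla^2h_t\|\leq C\min\left\{\frac B{\sqrt t},\ \frac at\,2^{-t/(32n)}\right\},\quad
\int_0^\infty\|\nabla^2h_t\|\,dt\leq Ca\log\frac{nB}a.
\]
Taylor's formula along geodesics gives $\|\nabla h_t\|^2\leq4\|h_t\|\|\nabla^2h_t\|$.
Hence the vector field $\mathbf v_t:=-\nabla\log(1+h_t)$ satisfies $\|\nabla\mathbf v_t\|\leq C\|\nabla^2h_t\|$.
By the continuity equation, its flow from time $1/k$ to time $k$ pushes $(1+h_{1/k})\mathfrak m$ forward to $(1+h_k)\mathfrak m$, and it is $L$-Lipschitz by Gronwall's inequality.
A uniform limit of these maps along a subsequence $k\to\infty$ is the desired map.
\qedd
\end{proof}

\begin{proof}(Theorem~\ref{main})
Fix $\Lambda$, depending only on $\kappa$, for which all the preceding statements hold.
In each of (I) and (II), the map $\Sigma\circ T'$ pushes $\mu$ forward to $(1+h)\mathfrak m$, where $h:=(\rho'/g-1)\circ\Sigma^{-1}$.
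Lemma~\ref{target}(1) and Proposition~\ref{jump} give $|h|\leq C\varepsilon$ and $\Lip h\leq\delta^{-4}$.
Since
\[
\varepsilon\log\frac n{\varepsilon\delta^4}\leq C\varepsilon\Lambda^2n\leq C,
\]
Lemma~\ref{heat} provides a $CM$-Lipschitz map from $\R^n$ to $X$ which pushes $\mu$ forward to $\mathfrak m$.
Note that $M$ does not depend on $n$.

By (I), a measure satisfying \cond\ dominates the uniform measure on $\T$.
The $2$-Lipschitz map $x\mapsto(2\,\mathrm{dist}(x_i,\Z))_{i=1}^n$ takes the latter to the uniform measure on $[0,1]^n$.
By (II), this in turn dominates the uniform measure on $S_{n+1}/\{\pm1\}$.

Taking the absolute values of the coordinates is a $1$-Lipschitz map from $S_{n+1}/\{\pm1\}$ onto the positive orthant of $S_{n+1}$.
We group the coordinates in pairs, regard each pair as a complex number $w$, and apply the $4$-Lipschitz map $w\mapsto w^4/|w|^3$, with $0\mapsto0$.
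If $n+1$ is even, the image is $S_{n+1}$.
Otherwise it is a hemisphere, and we apply $w\mapsto w^2/|w|$ to a pair containing the remaining coordinate.
Each of these maps takes the uniform probability measure to the uniform probability measure.
We have thus reached $v_{n+1}$.

Finally, fold the unit $n$-sphere onto its northern hemisphere, and send the point with polar angle $\theta$ to the point of $\R^n$ in the same direction with norm
\[
s(\theta):=\left(n\int_0^\theta\sin^{n-1}t\,dt\right)^{1/n}\in[\sin\theta,\theta].
\]
This maps the hemisphere, preserving volume, onto a ball of radius at least $1$.
It is $\pi/2$-Lipschitz, since $s'=(\sin\theta/s)^{n-1}\leq1$ and $s/\sin\theta\leq\pi/2$.
The ball of volume one has radius at most $\sqrt n/2$, so that, after rescaling, $v_{n+1}$ $1$-dominates its uniform measure.
\qedd
\end{proof}

\begin{proof}(Theorem~\ref{body})
(1) A common dilation of $K$ and $B$ does not change Lipschitz constants, hence we may assume $|K|=1$.
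In either position, $K$ lies between two concentric closed balls whose radii have ratio $n<2^n$ (see~\cite{Jo} and \cite[Theorem~4.1]{KLS}).
Theorem~\ref{main} thus applies with $\kappa=2$ and $f=1$.
The image of $K$ is a compact subset of $B$ of full measure, and so it equals $B$.

(2) The cube and the ball satisfy $({\rm C}_2)$, and $v_{n+1}$ dominates the uniform measure on the ball by the last step of the preceding proof.
\qedd
\end{proof}

\section{Consequence and Example}
Theorem~\ref{main} shows that the spheres in the Poincar\'e limit, and in its generalization in~\cite{Ta}, can be replaced with convex bodies at the cost of a bounded factor.

\begin{corollary}
Fix $\kappa\geq2$ and set $L:=L(\kappa)$.
For each $n\geq2$, let $\mu_n$ be a probability measure on $\R^n$ satisfying \cond.\\
$(1)$ For any $k\leq n+1$ and any $L'$-Lipschitz map $s:\R^k\to\R^k$, the measure $\mu_n$ $LL'$-dominates $(s\circ P_{k,n+1})_\sharp v_{n+1}$.
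For fixed $k$ and $s$, these measures converge weakly to $s_\sharp\gamma_k$ as $n\to\infty$.\\
$(2)$ We have $I[\mu_n](a)\leq L\,I[v_{n+1}](a)$ for any $a\in[0,1]$.
\end{corollary}
\begin{proof}
For (1), we compose the map of Theorem~\ref{main} with $s\circ P_{k,n+1}$ and use the Poincar\'e limit.
Assertion (2) follows from~\eqref{profile}.
\qedd
\end{proof}

Taking for $s$ the Lipschitz radial maps of~\cite{Ta}, we obtain in (1) every radial measure to which \cite[Theorem~1.2]{Ta} applies, together with its approximating sequence.

We close with two examples which show that the maps must fold, and that some regularity of $\mu$ is necessary.

\begin{example}\label{inj}
Let $T$ be an injective Lipschitz map from $[0,1]^n$ onto the closed ball of volume one.
Then $T$ is a homeomorphism and maps boundary to boundary.
The preimage of the center lies within $1/2$ of the boundary of the cube, whereas the ball has radius at least $\sqrt n/5$.
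Hence $\Lip T\geq2\sqrt n/5$.
\end{example}

\begin{example}\label{cont}
Fix $n\geq2$.
By \cite[Theorem~4.1, Lemma~2.4]{DKK}, there is a positive continuous probability density on $[0,1]^n$ which no Lipschitz map takes to the uniform probability measure on an $n$-dimensional ball.
Thus the Lipschitz continuity in \cond\ cannot be replaced with continuity.

After a dilation, this density is at most $1$.
It is then a weak limit of uniform measures on finite unions of cubes, of total volume one and contained in a fixed cube.
By the theorems of Kirszbraun and Arzel\`a--Ascoli, these measures cannot all dominate the uniform measure on the ball with one constant.
Hence Theorem~\ref{body}(1) does not extend to arbitrary compact sets, even with a constant depending on $n$.
\end{example}

\begin{remark}
The bound $\kappa^n$ on the ratio of the radii is used to control the boundary layer $\mu'$ and the aperture of the cone in~\eqref{cone}.
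We do not know whether Theorem~\ref{body}(1) holds for convex bodies in arbitrary position.
Nor does our proof cover general log-concave measures, whose densities need not be Lipschitz or bounded below.
\end{remark}

\end{document}
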